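\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hk}{hk}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Positive matrix models for the bipartite Harer-Zagier formula]{On positive matrix models for\\ the bipartite Harer-Zagier formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Harer-Zagier polynomials are the moments of the GUE. Their bipartite analogues count, by genus, the gluings of one $kM$-gon with $k$ polygons of $M$ sides. We show that these polynomials, divided by $k!M^k$ and evaluated at a positive integer $N$, are the moments of an explicit positive definite $N\times N$ random matrix. We then allow polygons of all sizes divisible by $M$, with real weights of at most exponential growth, and determine exactly which weights give a moment sequence for every $N$. For such weights, the positivity of the mean spectral measures alone forces the existence of the whole matrix model.
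\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $\epsilon_g(k)$ be the number of pairings of the sides of a $2k$-gon that produce an orientable surface of genus $g$. The computation of these numbers in \cite{HZ} starts from the fact that their generating polynomials are the moments of a random matrix.

\begin{theorem}[Harer-Zagier moments \cite{HZ}]
If $H$ is an $N\times N$ GUE matrix with entries of variance $1$, then
\[\E{\tr H^{2k}}=\sum_{g}\epsilon_g(k)N^{k+1-2g}.\]
\end{theorem}

Dubach and Mai \cite{DM} study the number $\epsilon_g(k,M)$ of ways to obtain genus $g$ by pairing the sides of one $kM$-gon with those of $k$ distinct $M$-gons. Using powers of Ginibre eigenvalues, they prove the following formula, which can also be read from \cite{Jackson,Stanley}. Here $F_n^+$ is the rising factorial.

\begin{theorem}[Bipartite generating function \cite{DM}]\label{thm:DM}
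For positive integers $k$ and $M$,
\[T_{k,M}(N):=\sum_g\epsilon_g(k,M)N^{k(M-1)+1-2g}=\frac1{kM+1}\sum_{l=0}^k(-1)^l\binom kl F^+_{kM+1}(N-lM).\]
\end{theorem}

We set $T_{0,M}(N)=N$. Dividing by $k!M^k$ forgets the labels of the small polygons, and for $M=2$ the quotient is $\E{\tr H^{2k}}$. This raises a question: \emph{what replaces the GUE when $M\geq3$?} The Ginibre matrix $G$ does not, since $T_{k,M}$ is a correlation between $\tr G^{kM}$ and $(\tr G^M)^k$. The planar terms are Fuss-Catalan numbers, which suggests the squared singular values of a product of $M-1$ Ginibre matrices, but for $M=3$ and $k=1$ this gives $N^3$ instead of $N^3+N$. It is not even clear that the quotients are the moments of a positive measure.

\begin{definition}\label{def:X}
For $i\geq1$ and $1\leq r<M$, put $\theta(i,r)=\frac rM+\left\lceil\frac{i-r}M\right\rceil$. Let $U_1,\dots,U_{M-1}$ be independent $N\times N$ upper triangular matrices with independent entries, distributed as
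\[(U_r)_{ij}\sim\begin{cases}\sqrt{\gamma_{\theta(i,r)}}&\text{if }i=j,\\ \mathcal N_\C(0,1)&\text{if }i<j\text{ and }i\equiv j \pmod M,\\0&\text{otherwise,}\end{cases}\]
where $\gamma_\theta$ is a gamma variable of parameter $\theta$. We set $X=U_1\cdots U_{M-1}$, with $X=I$ if $M=1$.
\end{definition}

Our answer covers any number of large polygons. Let $\kk=(k_1,k_2,\dots)$ and $\mu=(\mu_1,\mu_2,\dots)$ be partitions of $k$. Take black polygons with $Mk_1,Mk_2,\dots$ sides and white polygons with $M\mu_1,M\mu_2,\dots$ sides. We write $T_{\kk,\mu}(N)$ for the sum of $N^{\#\text{vertices}}$ over the $(kM)!$ orientable pairings of black sides with white sides, connected or not. Thus $T_{k,M}=T_{(k),(1^k)}$.

\begin{theorem}[Positive model]\label{thm:model}
Let $M,N$ be positive integers and $W=M^{M-1}X^*X$. For every partition $\kk$ of $k$,
\[\E{\prod_i\tr W^{k_i}}=\frac{T_{\kk,(1^k)}(N)}{k!\,M^k}.\qquad\text{In particular,}\quad \E{\tr W^k}=\frac{T_{k,M}(N)}{k!\,M^k}.\]
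\end{theorem}

Our main result explains how exceptional this is. Give a real weight $t_j$ to each white polygon with $jM$ sides, and set
\begin{equation}\label{eq:m}
m_\kk(N)=\sum_{\mu\vdash k}\frac{t_{\mu_1}t_{\mu_2}\cdots}{\mathsf z_\mu}\,T_{\kk,\mu}(N),\qquad m_k=m_{(k)},\qquad m_0(N)=N,
\end{equation}
where $\mathsf z_\mu$ is the order of the centralizer of a permutation of cycle type $\mu$. Theorem \ref{thm:model} concerns $t=(1/M,0,0,\dots)$.

\begin{theorem}[Classification of the weights]\label{thm:class}
Let $M\geq1$ and let $(t_j)_{j\geq1}$ be real numbers. The following are equivalent.
\begin{enumerate}[(i)]
\item $\sup_j|t_j|^{1/j}<\infty$, and for every sufficiently large integer $N$, the numbers $(m_k(N))_{k\geq0}$ are the moments of a positive measure on $\R$.
\item For every $N\geq1$ there is a Hermitian $N\times N$ random matrix $W$, with finite moments, such that $\E{\prod_i\tr W^{k_i}}=m_\kk(N)$ for all $\kk$.
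\item There are $\beta\geq0$ and real numbers $\alpha_i$ with $\sum_i\alpha_i^2<\infty$ such that
\[t_2=\beta+\sum_i\alpha_i^2,\qquad t_j=\sum_i\alpha_i^j\quad(j\geq3).\]
\end{enumerate}
The equivalence remains true if we require in (i) a measure on $\R_+$, in (ii) a positive semidefinite $W$, and in (iii) that $\beta=0$, $\alpha_i\geq0$ and $\sum_i\alpha_i\leq t_1$.
\end{theorem}

In particular, if only finitely many $t_j$ are non-zero, a positive semidefinite model exists for all $N$ only when the white polygons are all $M$-gons, which is the setting of \cite{DM}. The difficult implication is (i)$\Rightarrow$(iii). Letting $N\to\infty$ shows only that $(t_{j+2})_{j\geq0}$ is a moment sequence. It does not show that the corresponding measure is discrete, or that the $\alpha_i$ have integer multiplicities. The growth condition in (i) cannot be removed (Proposition \ref{prop:growth}).

Since $T_{k,M}$ is a polynomial, one can also ask about non-integer $N$. Here the parity of $M$ matters.

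\begin{theorem}[Non-integer dimension]\label{thm:real}
Let $N>0$ be real. If $M$ is even, the numbers $T_{k,M}(N)/(k!M^k)$ are the moments of a positive measure on $\R_+$ if and only if $N$ is an integer. If $M$ is odd, they are also such moments for all $0<N<1$.
\end{theorem}

\noindent We do not settle the case of odd $M\geq3$ and non-integer $N>1$.

For $M=2$, Theorem \ref{thm:model} is the splitting of the singular values of the GUE into two Laguerre ensembles, due to Forrester \cite{Forrester} and Edelman and La Croix \cite{EL}. Its enumerative counterpart is the quadrangulation relation of Jackson and Visentin \cite{JV}, which Fang \cite{Fang} extended to all $M$ as a relation between hypermaps and constellations. The algebraic identity behind Theorem \ref{thm:model} is essentially Fang's. What we add is that, at integer $N$, each factor is a product of Wishart matrices as in \cite{AIK}, with fractional but admissible parameters. Matrix integrals for higher-genus Fuss-Catalan numbers are studied in \cite{KK}, and genus expansions of Hermitised matrix products in \cite{DR}.

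For $M=1$, the equivalence (ii)$\Leftrightarrow$(iii) is a moment version of the classification of ergodic unitarily invariant random matrices by Pickrell \cite{Pickrell} and Olshanski and Vershik \cite{OV}. To our knowledge, (i)$\Rightarrow$(iii) is new even for $M=1$. It resembles Grommer's criterion \cite{Grommer} for an entire function to have real zeros, but here the fact that the function is entire is what must be proved.

\medskip
\noindent The remaining sections are organized as follows.
\begin{itemize}
\item Section \ref{sec:prelim} gathers the Gaussian and Schur function averages that we use.
\item Section \ref{sec:first} checks the model in small dimension.
\item Section \ref{sec:general} constructs it for all the weights in (iii), which proves Theorem \ref{thm:model}.
\item Section \ref{sec:converse} completes the proof of Theorem \ref{thm:class} and proves Theorem \ref{thm:real}.
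\item Section \ref{sec:epilogue} shows that the spectrum of the model is unique in law for $M\leq3$, and recovers the GUE.
\end{itemize}

\subsection{Notations}
We write $F_n^\pm(x)=x(x\pm1)\cdots(x\pm(n-1))$, so that $\E{\gamma_\theta^n}=F_n^+(\theta)$. We will use the elementary identities
\begin{equation}\label{eq:fact}
F^+_{kM}(x)=M^{kM}\prod_{a=0}^{M-1}F_k^+\Big(\frac{x+a}M\Big),\qquad \sum_{i=1}^LF_n^+(i)=\frac{F_{n+1}^+(L)}{n+1}.
\end{equation}
The parameters of Definition \ref{def:X} are chosen so that, for $1\leq p\leq M$,
\begin{equation}\label{eq:theta}
\Big\{\frac pM,\dots,\frac{p+M-1}M\Big\}=\{1,\theta(p,1),\dots,\theta(p,M-1)\},\qquad\theta(p+lM,r)=\theta(p,r)+l.
\end{equation}
The weights are encoded in the formal series
\[\Phi(w)=\exp\sum_{j\geq1}\frac{t_j}jw^j.\]

For a partition $\kappa$, let $s_\kappa(A)$ be the Schur polynomial in the eigenvalues of a matrix $A$, and let $s_\kappa\{t\}$ be obtained from $s_\kappa$ by substituting $t_j$ for the $j$-th power sum. Let $\hk(\kappa)$ be the product of the hook lengths, and $[u]_\kappa=\prod_jF^+_{\kappa_j}(u-j+1)$. We recall from \cite[Chapter I]{Macdonald} that
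\begin{equation}\label{eq:schur}
\prod_i\Phi(z_i)=\sum_\kappa s_\kappa\{t\}s_\kappa(z),\qquad s_\kappa\{u,u,\dots\}=\frac{[u]_\kappa}{\hk(\kappa)},\qquad\frac{(\tr A)^d}{d!}=\sum_{\kappa\vdash d}\frac{s_\kappa(A)}{\hk(\kappa)}.
\end{equation}
In particular $s_\kappa(I_n)=[n]_\kappa/\hk(\kappa)$.

A \emph{moment sequence} on $\R$ or $\R_+$ is the sequence of moments of a positive measure on that set. By the criteria of Hamburger and Stieltjes, both notions are preserved by termwise limits.

\section{Preliminaries: Ginibre blocks and Schur averages}\label{sec:prelim}

\subsection{Genus expansion}
Let $G$ be an $N\times N$ matrix with independent $\mathcal N_\C(0,1)$ entries and eigenvalues $\lambda_1,\dots,\lambda_N$. If $\sigma$ and $\tau$ are permutations of cycle types $M\kk$ and $M\mu$, Wick's formula gives
\[\E{\prod_i\tr G^{Mk_i}\ \overline{\prod_j\tr G^{M\mu_j}}}=\sum_{\pi\in S_{kM}}N^{\#\mathrm{cycles}(\sigma\pi\tau^{-1}\pi^{-1})}=T_{\kk,\mu}(N).\]

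\begin{proposition}\label{prop:wick}
Let $\Phi_k(z)$ be the part of degree $k$ in $\prod_{i\leq N}\Phi(z_i)$. For $\kk\vdash k$,
\[m_\kk(N)=\E{\prod_i\tr G^{Mk_i}\ \overline{\Phi_k(\lambda_1^M,\dots,\lambda_N^M)}},\qquad\lim_{N\to\infty}\frac{m_\kk(N)}{N^{kM}}=\prod_i(Mt_{k_i}).\]
\end{proposition}

\begin{proof}
For the first identity, expand $\Phi_k$ in power sums. For the second, $T_{\kk,\mu}$ has degree at most $kM$, and the coefficient of $N^{kM}$ counts the $\pi$ that conjugate $\tau$ to $\sigma$. There are none unless $\mu=\kk$. In that case there are $M^{\ell}\mathsf z_\mu$, where $\ell$ is the number of parts.
\end{proof}

\subsection{Powers of Ginibre eigenvalues}
For $1\leq p\leq M$, let $I_p$ be the set of $i\in\{1,\dots,N\}$ congruent to $p$ modulo $M$.

\begin{theorem}[Block decomposition, Dubach \cite{Dubach}]\label{thm:blocks}
The set $\{\lambda_1^M,\dots,\lambda_N^M\}$ has the law of a union of $M$ independent blocks $z^{(p)}=(z_i)_{i\in I_p}$, where $z^{(p)}$ has density proportional to
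\[\prod_{i<j}|z_i-z_j|^2\prod_i|z_i|^{2(p-M)/M}e^{-|z_i|^{2/M}}.\]
\end{theorem}

\begin{lemma}\label{lem:orth}
Let $n=|I_p|$, and let $\kappa,\kappa'$ have at most $n$ parts. Then
\[\E{s_\kappa(z^{(p)})\overline{s_{\kappa'}(z^{(p)})}}=\delta_{\kappa\kappa'}\,M^{M|\kappa|}\,[n]_\kappa\prod_{r=1}^{M-1}[\theta(p,r)+n-1]_\kappa.\]
\end{lemma}

\begin{proof}
The product of $s_\kappa$ with the Vandermonde determinant is $\det(z_i^{\kappa_j+n-j})$. The monomials $z^l$ are orthogonal for the radial weight of the block, with squared norms $\pi M\Gamma(Ml+p)$. The expectation is therefore $\delta_{\kappa\kappa'}\prod_jF^+_{M\kappa_j}(M(n-j)+p)$. Now apply \eqref{eq:fact} and \eqref{eq:theta}.
\end{proof}

\subsection{Unitarily invariant matrices}

\begin{lemma}\label{lem:inv}
Let $D$ be a Hermitian $n\times n$ random matrix whose law is invariant under unitary conjugation. Assume that $\E{e^{\tr AD}}=\det\Phi(A)$ for all small Hermitian $A$. Then, for $\kappa$ with at most $n$ parts and any matrix $A$,
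\[\E{s_\kappa(AD)}=\hk(\kappa)\,s_\kappa\{t\}\,s_\kappa(A),\qquad\text{and so}\qquad\E{s_\kappa(D)}=[n]_\kappa\,s_\kappa\{t\}.\]
\end{lemma}

\begin{proof}
By invariance and Schur's lemma, $\E{s_\kappa(AD)}=c_\kappa s_\kappa(A)$ for a constant $c_\kappa$. Expanding the hypothesis with \eqref{eq:schur} and comparing the coefficients of $s_\kappa(A)$ gives $c_\kappa/\hk(\kappa)=s_\kappa\{t\}$.
\end{proof}

We apply this to two classical families. First, let $u>n-1$ be real. Let $U$ be an $n\times n$ upper triangular matrix with independent entries, standard complex Gaussian above the diagonal and with $U_{ll}\sim\sqrt{\gamma_{u-n+l}}$. By the Bartlett decomposition (see \cite[Chapter VII]{FK}), $UU^*$ is a Wishart matrix, with density proportional to $(\det S)^{u-n}e^{-\tr S}$ and Laplace transform $\det(I-A)^{-u}$. Lemma \ref{lem:inv} with $t=(u,u,\dots)$ gives
\begin{equation}\label{eq:wishart}
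\E{s_\kappa(U^*AU)}=\E{s_\kappa(AUU^*)}=[u]_\kappa\,s_\kappa(A).
\end{equation}

Second, let $t$ satisfy (iii) of Theorem \ref{thm:class}. Following \cite{OV}, take a GUE matrix $H$ and standard complex Gaussian vectors $y_i$ of size $n$, all independent, and set
\begin{equation}\label{eq:D}
D=t_1I+\sqrt\beta\,H+\sum_i\alpha_i(y_iy_i^*-I).
\end{equation}
The series converges in $L^2$. Multiplying the Laplace transforms of its terms shows that Lemma \ref{lem:inv} applies, since
\[\Phi(w)=e^{t_1w+\beta w^2/2}\prod_i\frac{e^{-\alpha_iw}}{1-\alpha_iw}.\]
If $\beta=0$, $\alpha_i\geq0$ and $\sum\alpha_i\leq t_1$, then $D$ is positive semidefinite.

\section{Positive model: the first cases}\label{sec:first}

\subsection{Case $N\leq M$}
No two indices are congruent, so $W=M^{M-1}X^*X$ is diagonal. By \eqref{eq:fact} and \eqref{eq:theta},
\begin{equation}\label{eq:diag}
\E{W_{ii}^k}=M^{(M-1)k}\prod_{r=1}^{M-1}F_k^+(\theta(i,r))=\frac{F^+_{kM}(i)}{k!\,M^k}.
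\end{equation}
Summing over $i$ gives the term $l=0$ of Theorem \ref{thm:DM}, divided by $k!M^k$, and the other terms vanish in this range. This case shows the mechanism. The moments $F^+_{kM}(i)$ are those of a product of $M$ gamma variables, and dividing by $k!$ removes the one factor whose parameter is an integer.

\subsection{Case $M=3$, $N=4$}
This is the first non-diagonal model for triangles. The blocks $\{2\}$ and $\{3\}$ contribute $280$ and $1120$ to $\E{\tr W^2}$, by \eqref{eq:diag}. On the block $\{1,4\}$, the factors $U_1,U_2$ have Wishart parameters $4/3$ and $5/3$. Since $\tr A^2=s_{(2)}(A)-s_{(1,1)}(A)$, formula \eqref{eq:wishart} gives the contribution
\[81\Big(3\cdot\frac43\cdot\frac73\cdot\frac53\cdot\frac83-\frac43\cdot\frac13\cdot\frac53\cdot\frac23\Big)=3320.\]
The total is $4720$, which is the value at $N=4$ of $T_{2,3}(N)/18=3N^5+25N^3+12N$.

\section{Positive model: the general case}\label{sec:general}

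\subsection{The proof of the model}
We prove Theorem \ref{thm:model} in its weighted form. The original statement is the case $t=(1/M,0,\dots)$, for which $D=I/M$.

\begin{theorem}[Weighted model]\label{thm:weighted}
Let $t$ satisfy (iii) of Theorem \ref{thm:class}. Let $D$ be block diagonal along $I_1,\dots,I_M$, with blocks of the form \eqref{eq:D} that are independent of each other and of $X$. Then $W=M^MX^*DX$ satisfies
\[\E{\prod_i\tr W^{k_i}}=m_\kk(N)\qquad\text{for all }\kk.\]
\end{theorem}

\begin{proof}
The matrix $W$ is the direct sum of independent blocks $W^{(p)}$ indexed by the sets $I_p$. Fix $p$ and put $n=|I_p|$. By \eqref{eq:theta}, the restriction of $U_r$ to $I_p$ is a Bartlett matrix with parameter $u=\theta(p,r)+n-1>n-1$. We integrate out $U_{M-1},\dots,U_1$ in turn using \eqref{eq:wishart}, and then $D$ using Lemma \ref{lem:inv}. Comparing with Lemma \ref{lem:orth}, we get
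\begin{equation}\label{eq:block}
\E{s_\kappa(W^{(p)})}=M^{M|\kappa|}\,[n]_\kappa\,s_\kappa\{t\}\prod_{r=1}^{M-1}[\theta(p,r)+n-1]_\kappa=s_\kappa\{t\}\,\E{|s_\kappa(z^{(p)})|^2}.
\end{equation}

Call a tuple $(\kappa^1,\dots,\kappa^M)$ admissible if its total size is $k$ and each $\kappa^p$ has at most $|I_p|$ parts. Applying \eqref{eq:schur} to each block gives
\[\Phi_k(z)=\sum_{\text{admissible}}\ \prod_ps_{\kappa^p}\{t\}\,s_{\kappa^p}(z^{(p)}).\]
Let $P(z)=\prod_ps_{\kappa^p}(z^{(p)})$ for an admissible tuple. Independence of the blocks, orthogonality and \eqref{eq:block} yield
\[\E{P(z)\overline{\Phi_k(z)}}=\E{P(W^{(1)},\dots,W^{(M)})}.\]
These products span the homogeneous polynomials of degree $k$ that are symmetric within each block. The identity therefore holds for $P(z)=\prod_i\big(\sum_jz_j^{k_i}\big)$. Its left side is then $m_\kk(N)$, by Theorem \ref{thm:blocks} and Proposition \ref{prop:wick}.
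\end{proof}

This proves (iii)$\Rightarrow$(ii) in both versions of Theorem \ref{thm:class}.

\subsection{Inequalities between gluing polynomials}

\begin{corollary}
Let $M\geq2$ and $N\geq1$ be integers.
\begin{enumerate}[(a)]
\item Every minor of the matrix $\big(T_{i+j,M}(N)/(i+j)!\big)_{i,j\geq0}$ is positive.
\item If $k_i\geq k_j\geq2$ are two parts of $\kk$, replacing them by $k_i+1$ and $k_j-1$ does not decrease $T_{\kk,(1^k)}(N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $W$ from Theorem \ref{thm:model}. The mean spectral measure of $MW$ is carried by $(0,\infty)$ and has unbounded support. By Andr\'eief's identity, a minor in (a) is the integral against this measure, over $0<x_1<\dots<x_d$, of a product of two generalized Vandermonde determinants. Both are positive. Part (b) follows from the log-convexity of $k\mapsto\tr W^k$.
\end{proof}

\section{Positive model: the converse}\label{sec:converse}

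The implication (ii)$\Rightarrow$(i) is short. The mean spectral measure of $W$ has moments $m_k(N)$. Moreover $(\tr W^j)^2\leq(\tr W^2)^j$ for $j\geq2$, so Proposition \ref{prop:wick} gives $(Mt_j)^2\leq(Mt_2)^j$.

For (i)$\Rightarrow$(iii), we write
\[f(z)=\Phi(z^M)=\sum_af_az^a,\qquad h(z)=\frac1{f(z)}=\sum_bh_bz^b.\]
The goal is to prove that $h$ is entire. The bipartite formula factors the generating series of the moments, and one factor is a Jensen polynomial of $h$. A singularity of $h$ would make these polynomials exponentially large at points where positivity keeps them bounded. The moment problems need not be determinate, so the formal factorization does not give an identity between functions. We control the error with a subharmonic estimate.

\subsection{A product formula}
The next lemma is the weighted form of Theorem \ref{thm:DM}. It is equivalent to a formula of Stanley \cite{Stanley}, and we include a short proof.

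\begin{lemma}\label{lem:HZ}
For $k\geq0$ and $n=kM$, we have
$\displaystyle m_k(N)=\frac1{n+1}\sum_{a+b=n}f_ah_b\,F^+_{n+1}(N-b)$.
\end{lemma}

\begin{proof}
We may assume $k\geq1$ and truncate $f$ at degree $n$. Andr\'eief's identity for the Ginibre density gives
\[\E{\prod_i(1+\varepsilon\lambda_i^n)\overline{f(\lambda_i)}}=\det\big(f_{i-j}+\varepsilon F_n^+(i+1)f_{n+i-j}\big)_{0\leq i,j<N}.\]
The coefficient of $\varepsilon$ on the left is $m_k(N)$, by rotation invariance and Proposition \ref{prop:wick}. The matrix $(f_{i-j})$ is unitriangular with inverse $(h_{i-j})$. The coefficient on the right is thus $\sum_{i\leq j}h_{j-i}f_{n+i-j}F_n^+(i+1)$. Group the terms by $b=j-i$ and use \eqref{eq:fact}, noting that $F^+_{n+1}(N-b)=0$ for $N\leq b\leq n$.
\end{proof}

Define
\[c_{k,N}=\frac{m_k(N+1)}{(N+1)N^{kM}},\qquad Z_N=\frac{\gamma_{N+2}}N,\qquad J_N(v)=\sum_{b=0}^Nh_b\frac{F_b^-(N)}{N^b}v^b.\]
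Since $F^+_{a+b+1}(N+1-b)=F_b^-(N)\,(N+1)\,F_a^+(N+2)$, Lemma \ref{lem:HZ} says that, as formal series,
\begin{equation}\label{eq:product}
\sum_{k\geq0}(kM+1)\,c_{k,N}\,v^{kM}=\Big(\sum_{a\geq0}f_a\E{Z_N^a}v^a\Big)\,J_N(v).
\end{equation}

\subsection{Growth of the Jensen polynomials}
As usual for such polynomials (see \cite{Szego,BG}), their growth is governed by Szeg\H o's domain
\[\Omega=\{z:\ |z|<1,\ |ze^{1-z}|<1\}.\]
This domain is star-shaped about $0$, its closure meets the unit circle only at $1$, and $z\mapsto ze^{1-z}$ maps it conformally onto the unit disc. For $z=e^{-\xi}$ we have $\log|ze^{1-z}|=-\frac12\re(\xi^2)+O(|\xi|^3)$. Hence, for small $\xi\neq0$,
\begin{equation}\label{eq:corner}
e^{-\xi}\in\Omega\ \text{ if }\arg\xi=\frac\pi6,\qquad e^{-\xi}\notin\Omega\ \text{ if }\frac\pi3\leq\arg\xi\leq\frac\pi2.
\end{equation}

\begin{lemma}\label{lem:jensen}
Suppose that $h$ has radius of convergence $R>0$. For $v\neq0$, put $\ell(v)=\limsup_N\frac1N\log|J_N(v)|$.
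\begin{enumerate}[(a)]
\item $\ell(v)\leq0$ if and only if $h$ extends holomorphically to $v\Omega$.
\item If $|v|=Re^x$ with $x\geq0$, then $\ell(v)\leq x^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $J_N(v)=N!\,N^{-N}[z^N]\,e^{Nz}h(vz)$. Put $\zeta=ze^{1-z}$, so that $\dd\zeta/\zeta=(1-z)\dd z/z$. Changing variable in Cauchy's formula gives
\[J_N(v)=\frac{N!\,e^N}{N^N}\,[\zeta^N]\,\frac{h(vz)}{1-z}.\]
The prefactor is of order $\sqrt N$. So $\ell(v)\leq0$ exactly when $h(vz)/(1-z)$ is holomorphic for $|\zeta|<1$, which is (a). For (b), Cauchy's estimate on $|z|=r<e^{-x}$ in the first expression gives $\ell(v)\leq r-1-\log r$. Let $r\to e^{-x}$ and use $e^{-x}-1+x\leq x^2/2$.
\end{proof}

\subsection{The proof of the classification}
Assume (i). By Proposition \ref{prop:wick}, $(t_{j+2})_{j\geq0}$ is a limit of moment sequences. Hence $t_{j+2}=\int a^j\dd\sigma(a)$ for a finite positive measure $\sigma$, which has compact support by the growth condition. Then
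\begin{equation}\label{eq:logder}
\frac{\Phi'(w)}{\Phi(w)}=t_1+\int\frac{w}{1-aw}\dd\sigma(a).
\end{equation}
It follows that $f$ and $h$ are holomorphic and non-zero on the union of a small disc about $0$ and the set
\[\cS=\{v\in\C:\ v^M\notin\R\}.\]

For large $N$, assumption (i) provides a probability measure $\nu_N$ on $\R$ with moments $c_{k,N}$. Let $K(y)=\frac{1+(M-1)y}{(1-y)^2}$, whose Taylor series is $\sum_k(kM+1)y^k$. Guided by \eqref{eq:product}, we define three holomorphic functions on $\cS$:
\[C_N(v)=\int K(xv^M)\dd\nu_N(x),\qquad Q_N(v)=\E{f(vZ_N)\mathbf 1_{Z_N\leq2}},\qquad\Delta_N=C_N-Q_NJ_N.\]
For $v\in\cS$ the line $\R v^M$ avoids the pole of $K$. Thus $C_N$ is locally bounded on $\cS$, uniformly in $N$. The same holds for $Q_N$, and $Q_N(v)\to f(v)\neq0$ by the law of large numbers. Fix $A$ such that $|f_a|,|h_a|\leq A^a$ for all $a$.

\begin{lemma}\label{lem:small}
If $v\in\cS$ and $|v|<1/(12A)$, then $\Delta_N(v)=O\big((2/e)^{N/2}\big)$.
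\end{lemma}

\begin{proof}
We have $0\leq F_b^-(N)\leq N^b$, and $\E{Z_N^a}\leq6^a$ for $a\leq4N$. By \eqref{eq:product}, $|c_{k,N}|\leq(6A)^{kM}$ whenever $kM\leq2N$. For $N\geq2M$, choose an even $k_0$ such that $n_0=k_0M$ lies in $[N,2N]$.

The remainder of the series of $K$ after $k_0$ terms is $y^{k_0}\big(K(y)+\frac{n_0}{1-y}\big)$. Since $k_0$ is even, $\int|x|^{k_0}\dd\nu_N=c_{k_0,N}$. Therefore
\[C_N(v)=\sum_{k<k_0}(kM+1)c_{k,N}v^{kM}+O(N2^{-N}).\]

Next, $\mathbb P(Z_N>2)\leq e^{-N}\E{e^{\gamma_{N+2}/2}}=4(2/e)^N$. By Cauchy-Schwarz, $\E{Z_N^a\mathbf 1_{Z_N>2}}\leq2\cdot6^a(2/e)^{N/2}$ for $a<n_0$. On the event $Z_N\leq2$, the terms of degree at least $n_0$ in $f(vZ_N)$ add up to $O(6^{-N})$. Hence
\[Q_N(v)=\sum_{a<n_0}f_a\E{Z_N^a}v^a+O\big((2/e)^{N/2}\big).\]

Multiply this by $J_N(v)$, which has modulus at most $2$. By \eqref{eq:product}, the terms of degree less than $n_0$ reproduce the sum found for $C_N(v)$. The others contribute at most $\sum_{n\geq n_0}(n+1)2^{-n}$.
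\end{proof}

\begin{proposition}\label{prop:entire}
Under assumption (i), the function $h$ is entire.
\end{proposition}

\begin{proof}
Suppose that its radius of convergence $R$ is finite, and let $v_0$ be a singular point on the circle of convergence. Since $h$ is holomorphic on $\mathcal U=\cS\cup\{|v|<R\}$, we have $v_0^M\in\R$. We parametrize a component of $\cS$ by
\[v=v_0e^\xi,\qquad0<\im\xi<\pi/M.\]
As $|J_N(v)|\leq(1+A|v|)^N$, the subharmonic functions $\frac1N\log|\Delta_N(v_0e^\xi)|$ are locally uniformly bounded above on this strip. The upper semicontinuous regularization $u$ of their upper limit is therefore subharmonic, possibly identically $-\infty$ \cite[Section 3.4]{Ransford}. That upper limit is at most $\max(0,\ell(v))$, so Lemma \ref{lem:jensen} gives
\begin{equation}\label{eq:quad}
u(\xi)\leq\tfrac12\max(0,\re\xi)^2.
\end{equation}

\medskip
\noindent\textbf{First step: $u<0$ on a sector of opening $2\pi/3$.} For $0<\delta<\pi/M$, let
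\[\Sigma_\delta=\{0<|\xi|<\delta,\ \pi/3<\arg\xi<\pi\}.\]
We claim that $v\Omega\subset\mathcal U$ for all $\xi\in\Sigma_\delta$, if $\delta$ is small. A point outside $\mathcal U$ has the form $v_0e^s\omega$ with $s\geq0$ and $\omega^{2M}=1$, so we must show that $\omega e^{s-\xi}\notin\Omega$. If $s\geq\re\xi$, this number has modulus at least $1$. Otherwise $|\xi-s|<\delta$ and $\pi/3<\arg(\xi-s)<\pi/2$. For $\omega=1$ we conclude by \eqref{eq:corner}. For $\omega\neq1$ the number is close to $\omega$, which is not in the closure of $\Omega$. This proves the claim.

By Lemma \ref{lem:jensen}(a) and \eqref{eq:quad}, $u\leq0$ on the union of $\Sigma_\delta$ and the half-strip $\re\xi<0$. This open set is connected, and $u<0$ on its far left by Lemma \ref{lem:small}. The maximum principle gives $u<0$ on all of it.

\medskip
\noindent\textbf{Second step: decay near the corner.} Let $\Gamma_r$ be the closed arc $\{|\xi|=r,\ \pi/2\leq\arg\xi\leq5\pi/6\}$. By upper semicontinuity, $u\leq-c_0<0$ on $\Gamma_{\delta/2}$. In $\Sigma_{\delta/2}$, the function $u$ is thus at most $-c_0$ times the harmonic measure of this arc. The map $\xi\mapsto\eta=(e^{-i\pi/3}\xi)^{3/2}$ sends $\Sigma_{\delta/2}$ onto a half-disc. There the harmonic measure is positive and vanishes on the diameter, so it is at least a constant times $\im\eta$ near $0$. Hence there is $c>0$ such that
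\begin{equation}\label{eq:threehalves}
u\leq-c\,r^{3/2}\quad\text{on }\Gamma_r,\qquad\text{for all small }r.
\end{equation}

\medskip
\noindent\textbf{Third step: passing the singularity.} On the half-disc $\{|\xi|<r,\ \im\xi>0\}$ we have $u\leq r^2/2$, by \eqref{eq:quad}. Seen from $\xi_r=\frac r2e^{i\pi/6}$, the boundary arc $\Gamma_r$ has a harmonic measure $c'>0$ that does not depend on $r$. With \eqref{eq:threehalves}, this gives
\[u(\xi_r)\leq\tfrac12r^2-c\,c'\,r^{3/2}<0\]
for small $r$. Fix such an $r$ and let $v=v_0e^{\xi_r}$. Then $\Delta_N(v)\to0$, so $J_N(v)=(C_N(v)-\Delta_N(v))/Q_N(v)$ stays bounded. By Lemma \ref{lem:jensen}(a), $h$ extends holomorphically to $v\Omega$. This domain is star-shaped about $0$, and it contains $v_0=ve^{-\xi_r}$ by \eqref{eq:corner}. So $v_0$ is not singular, a contradiction.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:class}]
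By Proposition \ref{prop:entire}, $1/\Phi$ is entire. Hence $\Phi'/\Phi$ is meromorphic on $\C$, with simple poles and negative integer residues. By \eqref{eq:logder} and Stieltjes inversion, $\sigma$ is discrete away from $0$. An atom at $\alpha\neq0$ produces the residue $-\sigma(\{\alpha\})/\alpha^2$ at $1/\alpha$, so $\sigma(\{\alpha\})$ is an integer multiple of $\alpha^2$. Listing the atoms with these multiplicities gives
\[\sigma=\beta\delta_0+\sum_i\alpha_i^2\delta_{\alpha_i},\]
which is (iii).

If the measures in (i) are carried by $\R_+$, Proposition \ref{prop:wick} also shows that $(t_{j+1})_{j\geq0}$ is the moment sequence of a measure $\tau$ on $\R_+$. Then $a\dd\tau(a)$ has the moments of the compactly supported measure $\sigma$, and equals it. Thus $\beta=0$, $\alpha_i\geq0$ and $\sum_i\alpha_i=\tau((0,\infty))\leq t_1$.
\end{proof}

\subsection{The role of the hypotheses}

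\begin{proposition}\label{prop:growth}
For every $M\geq1$ there are weights $t_j\geq j!$ such that $(m_k(N))_{k\geq0}$ is a moment sequence on $\R_+$ for every integer $N\geq1$.
\end{proposition}

\begin{proof}
Put $\tilde m_k=m_k(N)/N^{kM}$, so that $\tilde m_0=N$. For $k\geq1$, the quantity $\tilde m_k$ is bounded in $N$, depends only on $t_1,\dots,t_k$, and is affine in $t_k$ with slope at least $M$. We choose $t_1,t_2,\dots$ in turn so that, for all $d\geq0$ and $N\geq1$,
\[\det(\tilde m_{i+j})_{0\leq i,j\leq d}\geq N,\qquad\det(\tilde m_{i+j+1})_{0\leq i,j\leq d}\geq1.\]
In each determinant the newest weight appears only in the last diagonal entry, whose cofactor is the previous determinant of the same kind. The remaining terms are $O(N)$ and $O(1)$ respectively. So every large enough value of the new weight works for all $N$ at once. Stieltjes' criterion concludes the proof.
\end{proof}

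\begin{proof}[Proof of Theorem \ref{thm:real}]
Integer $N$ is covered by Theorem \ref{thm:model}. For non-integer $N>0$, put
\[q(s)=s^M-(s-1)^M,\qquad\Lambda(\varphi)=\frac{\sin\pi N}\pi\int_0^1\Big(\frac s{1-s}\Big)^N\varphi(s)\dd s.\]
When $N>1$, the integral is defined by analytic continuation in $N$, that is, as a finite part at $s=1$. The beta integral and the reflection formula give
\[\Lambda\big(s^{n-b}(s-1)^b\big)=\frac{F^+_{n+1}(N-b)}{(n+1)!}.\]
Let $w=M^{M-1}\prod_{r=1}^{M-1}\gamma_{r/M}$, with independent factors. By Theorem \ref{thm:DM} and \eqref{eq:diag},
\begin{equation}\label{eq:beta}
\frac{T_{k,M}(N)}{k!\,M^k}=\E{w^k}\,\Lambda(q^k).
\end{equation}
If $M$ is odd and $N<1$, then $\Lambda$ is a positive measure and $q>0$ on $[0,1]$. In that case \eqref{eq:beta} is a product of two moment sequences on $\R_+$, hence is one itself.

Now let $M$ be even, so that $q$ increases from $-1$ to $1$ and $q(1/2)=0$. Suppose that \eqref{eq:beta} gives the moments of a measure $\rho$ on $\R_+$. For an integer $L\geq1$, let $x_L=(ML)^{M-1}$ and $Y_L=\prod_r(\gamma_{L+r/M}/L)$. Then $Y_L$ has the law of $w/x_L$ biased by $w^L$. For every integer $j\geq0$,
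\begin{equation}\label{eq:test}
0\leq\frac1{\E{w^L}}\int x^L\Big(1-\frac x{x_L}\Big)^{2j}\dd\rho(x)=\Lambda\Big(q^L\,\E{(1-qY_L)^{2j}}\Big).
\end{equation}
We fix $j$, let $L\to\infty$, and split $\Lambda$ at $s=1/2$.

On $[1/2,1]$, the functional $\Lambda$ is bounded by a constant times the $C^d$ norm, where $d=\lceil N\rceil$. Write $1-qY_L=(1-q)+q(1-Y_L)$ and expand. We have $\E{|1-Y_L|^{2j-i}}=O(L^{-j+i/2})$, and $q^{L+2j-i}(1-q)^i$ has $C^d$ norm $O(L^{d-i})$ on this interval. This part therefore contributes $O(L^{d-j})$.

On $[0,1/2]$ we have $q\leq0$, so the inner expectation is at least $1$. This part has the sign of $(-1)^L\sin\pi N$. Restricting to $s\leq1/L$ shows that its absolute value is at least a constant times $L^{-N-1}$. For $j>d+N+1$ and $L$ large of the appropriate parity, \eqref{eq:test} fails.
\end{proof}

\section{Epilogue: recovering the GUE}\label{sec:epilogue}

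For digons and triangles, the gluing numbers leave no freedom in the choice of the spectrum.

\begin{proposition}\label{prop:unique}
Let $M\leq3$. If a positive semidefinite $N\times N$ random matrix has the joint moments of Theorem \ref{thm:model}, then its spectrum has the same law as that of $M^{M-1}X^*X$.
\end{proposition}

\begin{proof}
List the eigenvalues $x_i$ in uniformly random order, and give the numbers $\sqrt{x_i}$ independent uniform signs. The mixed moments of the resulting vector are determined by the joint moments of the traces, since power sums generate the symmetric polynomials. Theorem \ref{thm:DM} gives $T_{k,M}(N)\leq2^kF^+_{kM+1}(N)$. Hence, for a constant $C$ depending on $M$ and $N$,
\[\E{x_i^k}\leq C^{k+1}k!^{M-1}\leq C^{k+1}(2k)!.\]
The vector thus has a finite exponential moment, and its law is determined by its moments.
\end{proof}

Take $M=2$. As observed in \cite{DM}, collapsing each digon to an edge maps bipartite pairings onto ordinary pairings of the black sides, with fibers of size $k!\,2^k$. This holds for any number of black polygons, so Wick's formula gives
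\[\frac{T_{\kk,(1^k)}(N)}{k!\,2^k}=\E{\prod_i\tr H^{2k_i}}\]
for a GUE matrix $H$. By Proposition \ref{prop:unique}, the spectra of $H^2$ and $2U_1^*U_1$ have the same law. The blocks of $U_1$ on the odd and even indices have Wishart parameters $u=n-\frac12$ and $u=n+\frac12$, where $n$ is the size of the block. The squared eigenvalues of the GUE therefore form two independent Laguerre ensembles with exponents $-\frac12$ and $\frac12$, which is the theorem of \cite{Forrester,EL}.

\end{document}
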